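# The Local Minimax Gap of the Trace Penalty under Pairwise Heterogeneity and Isotropic Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hu, Wei, Sun and Zhu (2026) estimate $m$ index subspaces whose pairwise distances are at most $H$, using a trace-similarity penalty. We determine the order of the largest possible improvement on this penalty. Each subspace has $q$ free parameters. We assume that the nodes have a common sample size $n\to\infty$, a common isotropic Fisher information and efficient local estimators, and that $H$ and the information are known, with $H^2\asymp q/n$. For all $m$ and $q$ above a constant, the best-tuned trace penalty exceeds the local asymptotic minimax risk by a fraction of exact order
$$\psi=\min\Big\{1,\sqrt{q^{-1}\log(1+m^2/q)}\Big\}.$$
A lower bound shows that no estimator gains more. A one-round estimator gains this much by giving extra weight to the least similar nodes. In this regime, as $q\to\infty$, the trace penalty has the optimal leading constant if and only if $\log m=o(q)$.

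**Keywords:** Distributed estimation, Heterogeneity, Minimax constant, Unidentifiable parameter

## 1 Introduction

Dimension reduction predicts a response $y$ from $\mathbf x\in\mathbb R^p$ through a model $\mathbb E(y\mid\mathbf x)=g(\beta^\top\mathbf x)$ with $\beta\in\mathbb R^{p\times d}$. Only the projector $P(\beta)$ onto the column space of $\beta$ is identifiable, and it has $q=d(p-d)$ free parameters. Li et al. (2026) consider $m$ nodes whose projectors satisfy
$$\|P_j-P_l\|_F\le H\qquad\text{for all }j,l.\tag{1.1}$$
They share information by rewarding $\sum_{j\ne l}\operatorname{tr}(P_jP_l)$. With $n$ observations per node, they report the minimax squared error rate $(mn)^{-1}+H^2\wedge n^{-1}$, which saturates as nodes are added.

A rate does not say how much of an estimator's risk is avoidable. Three lines of work bear on that question.

1. Minimax rates are known for tasks near a common centre (Duan and Wang, 2023), for similar principal subspaces (Liu and Weng, 2026), and for a shared subspace (Cai et al., 2026). These bounds match up to constants or logarithms.
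2. Linear shrinkage attains the leading minimax constant over high-dimensional balls (Pinsker, 1980). The closest multi-task work we know is Blanchard et al. (2024), who study high-dimensional minimax risk for means lying in balls and pool tasks that appear close. Earlier shrinkage rules for many means include Efron and Morris (1972) and Feldman et al. (2014).
3. Second-order minimax theory describes the gain from a fixed bounded parameter set as the noise vanishes (Levit, 1980; Bickel, 1981). Here the noise is comparable to the heterogeneity, and the number of constraints grows.

These results do not separate a pairwise constraint from a constraint around a centre. By Jung's (1901) theorem, the first implies the second. We show that the information lost in this implication determines how far the trace penalty can be improved.

### 1.1 Our Contributions

We let $n\to\infty$ with $m,p,d$ fixed and obtain bounds that are uniform in $m$ and $q$. All nodes have Fisher information $\iota I_q$ per observation, and our upper bounds assume efficient local estimators. Risk is measured in units of the risk of such an estimator. Put
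$$s=\frac{n\iota H^2}{4q},\qquad L=\frac1m+\Big(1-\frac1m\Big)\frac{s}{1+s},\qquad \psi=1\wedge\sqrt{\frac{\log(1+m^2/q)}{q}}.$$
The best-tuned trace penalty has maximal risk $L-O(1/q)$. Our main results are the following.

1. Every estimator has maximal risk at least $L-Cs\psi$, even if the links are known.
2. If $s$ is bounded away from $0$ and $\infty$, and $m,q$ exceed a constant, an explicit estimator using $s$ and $\iota$ has maximal risk at most $L-c\psi$.
3. In the limiting Gaussian model, if the pairwise constraint is relaxed to Jung's ball, the possible gain is at most $10s/q$ for every $m$.

Section 2 describes the estimators, Section 3 states the guarantees, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean, Frobenius or Hilbert–Schmidt norm and inner product. A matrix is *centred* if its rows sum to the zero vector, and *hollow* if its diagonal vanishes. Set $v=1+s$ and $b=s/v$. The positive constants $c,C$ may change between lines.

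### 2.1 A Local Formulation with Trace Penalty

Fix an orthogonal matrix $(\beta_0,\beta_\perp)$ with $\beta_0\in\mathbb R^{p\times d}$. For $\theta_j\in\mathbb R^{(p-d)\times d}\cong\mathbb R^q$, let
$$\beta_n(\theta_j)=\beta_0+(n\iota)^{-1/2}\beta_\perp\theta_j,\qquad P_j=P\{\beta_n(\theta_j)\}.$$
Let $\theta\in\mathbb R^{m\times q}$ have rows $\theta_j$. For fixed $s>0$, let $\Theta_n$ be the set of $\theta$ satisfying (1.1) with $H^2=4sq/(n\iota)$. The normalized loss and the local asymptotic maximal risk are
$$\ell_n=\frac{n\iota}{2mq}\sum_j\|\widehat P_j-P_j\|^2,\qquad \bar R(\widehat P)=\lim_{h\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta_n,\ \|\theta\|\le h}\mathbb E(\ell_n\wedge h).$$
Let $R^*$ be the infimum of $\bar R$ over all estimator sequences.

Given local estimators $\widetilde P_j$, the *trace-penalty estimator* $\widehat P^\lambda$ minimizes
$$\sum_j\|P_j-\widetilde P_j\|^2-\frac\lambda m\sum_{j\ne l}\operatorname{tr}(P_jP_l)\tag{2.1}$$
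over rank-$d$ projectors. This is the criterion of Li et al. with each local loss replaced by its isotropic quadratic approximation and with $\lambda$ rescaled. Our statements about the trace penalty concern (2.1), not the iterates of their algorithm.

### 2.2 The Gaussian Limit

The limit experiment has observation $Y=\theta+Z$, where $Z\in\mathbb R^{m\times q}$ has independent standard normal entries and
$$\theta\in\Theta=\{\theta:\|\theta_j-\theta_l\|^2\le2sq\text{ for all }j,l\}.\tag{2.2}$$
Let $X$ have rows $X_j=Y_j-\bar Y$. The trace penalty becomes the linear rule $\delta^\lambda_j=\bar Y+X_j/(1+\lambda)$. Define the slack
$$D(\theta)=(m-1)sq-\sum_j\|\theta_j-\bar\theta\|^2=\frac1m\sum_{j<l}\big(2sq-\|\theta_j-\theta_l\|^2\big),$$
which is nonnegative on $\Theta$. With $a=1/(1+\lambda)$, a bias–variance calculation gives
$$\mathbb E\|\delta^\lambda-\theta\|^2=q+a^2(m-1)q+(1-a)^2\{(m-1)sq-D(\theta)\}.\tag{2.3}$$
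At $\lambda=1/s$ this equals $mqL-D(\theta)/v^2$.

### 2.3 A One-Round Algorithm with Far and Near Weights

For small constants $\eta,\epsilon_0>0$, set
$$\kappa=e^{-1/\eta^2}(m\wedge\sqrt q),\quad \Lambda=\log(1+m/\kappa),\quad t=\eta\big(1\wedge\sqrt{\Lambda/q}\big),\quad \epsilon=\epsilon_0(1\wedge t\kappa),\quad \mu=b^2/4.$$
Let $\mathcal W$ be the set of symmetric hollow $m\times m$ matrices with unit row sums and entries in $[0,1/\kappa]$. Let $W_0\in\mathcal W$ have all off-diagonal entries equal to $1/(m-1)$. Define
$$\Omega(W)=\frac1\kappa\sum_{j\ne l}\operatorname{kl}\Big(\kappa W_{jl}\,\Big\|\,\frac{\kappa}{m-1}\Big),$$
where $\operatorname{kl}$ is the Bernoulli relative entropy. This is a capped version of the regularizer used in entropic transport (Cuturi, 2013).

1. Each node sends $\widetilde P_j$ to the server.
2. The server maximizes the two strictly concave functions
$$\mp\, t\,\frac{n\iota}{2}\sum_{j\ne l}W_{jl}\operatorname{tr}(\widetilde P_j\widetilde P_l)-\Omega(W),\qquad W\in\mathcal W.$$
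The minus sign gives the *far weights* $U$, and the plus sign gives the *near weights* $V$.
3. The server forms
$$\Gamma=bI_m+(1-b)\mathbf 1\mathbf 1^\top/m+\epsilon\{(U-W_0)+\mu(V-W_0)\}.$$
It returns to node $j$ the projector $\widehat P^{\rm FN}_j$ onto the top $d$ eigenvectors of $\sum_l\Gamma_{jl}\widetilde P_l$.

The far weights are motivated by (2.3). The linear rule is at its worst when most pairs are almost at the maximal distance. A pair that appears unusually distant must then owe its excess to noise, and pulling it together removes some of that noise. The near weights take over when the nodes form clusters.

## 3 Theoretical Guarantees

We use the following conditions.

* **(C1) The Model.** The nodes are independent. Node $j$ has $n$ independent copies of $(\mathbf x,y)$, where $y=g_j\{\beta_n(\theta_j)^\top\mathbf x\}+\varepsilon$ and $\varepsilon\sim N(0,\sigma_j^2)$ is independent of $\mathbf x$. The link $g_j$ has a bounded continuous gradient, and $\mathbb E\|\mathbf x\|^2<\infty$.
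* **(C2) The Information.** At each node, $\operatorname{vec}\{\beta_\perp^\top\mathbf x\,\nabla g_j(\beta_0^\top\mathbf x)^\top\}$ has second moment matrix $\iota\sigma_j^2I_q$.
* **(C3) The Local Estimators.** With probability tending to one, $\widetilde P_j=P\{\beta_n(\widetilde\theta_j)\}$. Whenever the true local parameters converge to $\theta$, the matrix $\widetilde\theta$ converges in law to $\theta+Z$.

For $d=1$, Condition (C2) holds for spherically symmetric covariates and equally informative nodes. Condition (C3) says that the local estimators are regular and efficient. If $\mathbb E(\beta_\perp^\top\mathbf x\mid\beta_0^\top\mathbf x)=0$, an unknown link costs no information. Ma and Zhu (2014) construct efficient estimators under further regularity conditions.

### 3.1 Risk Bounds for the Two Estimators

**Proposition 3.1 (Trace Penalty).** *Under (C1)–(C3), $\bar R(\widehat P^{1/s})\le L$, and $\bar R(\widehat P^\lambda)\ge Lq/(q+1)$ for every fixed $\lambda\ge0$.*

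In the original units, $L$ corresponds to the mean squared error
$$\frac{2q}{mn\iota}+\Big(1-\frac1m\Big)\Big(\frac2{H^2}+\frac{n\iota}{2q}\Big)^{-1}.$$
This is the rate of Li et al. with explicit constants. The next theorem goes below it.

**Theorem 3.1 (Improved Risk Bound).** *Assume (C1)–(C3) and $s\in[1/s_0,s_0]$. There are constants $\eta,\epsilon_0,c,m_0>0$, depending only on $s_0$, such that for $m\wedge q\ge m_0$,*
$$\bar R(\widehat P^{\rm FN})\le L-c\psi.$$

### 3.2 Minimax Lower Bound with Pairwise Constraints

**Theorem 3.2 (Minimax Lower Bound).** *Under (C1)–(C2), for all $m\ge2$, $q\ge1$ and $s>0$,*
$$R^*\ge L-Cs\psi,$$
*where $C$ is absolute. This holds even for estimators that know the links and covariate laws.*

**Corollary 3.1 (The Gap).** *Assume (C1)–(C3), and let $R^{\rm tr}=\inf_{\lambda\ge0}\bar R(\widehat P^\lambda)$.*

*(i) If $s\in[1/s_0,s_0]$ and $m\wedge q$ exceeds a constant, then $c\psi\le R^{\rm tr}-R^*\le C\psi$. All constants depend only on $s_0$.*

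*(ii) Along any sequence of problems with $m\ge2$ and $q\to\infty$,*
$$R^{\rm tr}/R^*\to1\quad\Longleftrightarrow\quad\min\{s,\ 1/s,\ (\log m)/q\}\to0.$$

Under the conditions of part (i), the gap has three phases.

| Network size | Order of $R^{\rm tr}-R^*$ |
|---|---|
| $m\le\sqrt q$ | $m/q$ |
| $\sqrt q\le m\le e^q$ | $\sqrt{\log(1+m^2/q)/q}$ |
| $m\ge e^q$ | $1$ |

First, a network of $C\sqrt q$ nodes, for large $q$, already achieves a smaller maximal risk than the trace penalty achieves with any number of nodes.

Second, a fixed fraction of the trace penalty's risk is avoidable in exponentially large networks. Linear shrinkage therefore fails to be asymptotically minimax there, although the dimension diverges.

Third, $\psi$ has the form of the optimal rate for convex aggregation of $m$ functions from $q$ observations (Tsybakov, 2003). We do not use that result.

### 3.3 Comparison with a Common Centre

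By Jung's theorem, $\Theta$ is contained in
$$\Theta^\circ=\Big\{\theta:\min_{\theta_0}\max_j\|\theta_j-\theta_0\|^2\le sq(1-1/m)\Big\}.$$

**Proposition 3.2.** *In the model $Y=\theta+Z$ with loss $\|\widehat\theta-\theta\|^2/(mq)$, the minimax risk over $\Theta^\circ$ lies in $[L-10s/q,\ L]$ for every $m\ge2$.*

Any gain beyond order $1/q$ therefore comes from the pairwise form of (1.1).

## 4 Conclusion

In the local asymptotic setting with isotropic information and $H^2\asymp q/n$, and for $m,q$ above a constant, the trace penalty can be improved by a fraction of order $\psi$ and no more. The constant $c$ in Theorem 3.1 is small and $m_0$ is large, so we make no claim about numerical gains at moderate sizes. The sharp constant multiplying $\psi$, anisotropic information, and bounds for finite $n$ remain open.

## Appendix: Proofs

### A.1 Reduction to the Gaussian model

**Lemma A.1.** *(a) Under (C1)–(C2), $mqR^*$ is at least the squared-error Bayes risk, in the model (2.2), of any compactly supported prior on $\Theta$.*

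*(b) Under (C1)–(C3), $mq\bar R(\widehat P^\lambda)=\sup_\Theta\mathbb E\|\delta^\lambda-\theta\|^2$ and $mq\bar R(\widehat P^{\rm FN})\le\sup_\Theta\mathbb E\|\Gamma Y-\theta\|^2$. In the last expression, $U$ and $V$ maximize*
$$\mp t\langle X,(W-W_0)X\rangle-\Omega(W),\qquad W\in\mathcal W.\tag{A.1}$$

*Proof.* Uniformly on bounded sets,
$$P\{\beta_n(\theta_j)\}=\beta_0\beta_0^\top+(n\iota)^{-1/2}\big(\beta_\perp\theta_j\beta_0^\top+\beta_0\theta_j^\top\beta_\perp^\top\big)+O(1/n).\tag{A.2}$$
Hence $(n\iota/2)\|P_j-P_l\|^2\to\|\theta_j-\theta_l\|^2$. Interior points of $\Theta$ eventually belong to $\Theta_n$, and limits of points of $\Theta_n$ belong to $\Theta$.

(a) The model is differentiable in quadratic mean, with identity information for $\theta$. It therefore converges to the Gaussian shift experiment (van der Vaart, 1998, Chapters 7 and 9). For a finite parameter set, a compact action set and a continuous loss, convergence of experiments implies convergence of Bayes risks (Le Cam, 1986).

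Take a prior with finite support in the interior of $\Theta$. Given $\widehat P$, which we may take symmetric, put $\check\theta_j=\sqrt{n\iota}\,\beta_\perp^\top\widehat P_j\beta_0$. By (A.2), $\sqrt{mq\ell_n}\ge\|\check\theta-\theta\|-o(1)$. Projecting $\check\theta$ onto the convex hull of the support reduces this distance and makes it bounded. Truncation at large $h$ is then immaterial, and (a) follows for such priors. The general case follows because the Gaussian Bayes risk is weakly continuous over priors on a compact set.

(b) Let the true parameters converge to $\theta$. Up to a constant, (2.1) equals
$$\sum_j\|P_j-\widetilde P_j\|^2+\lambda\sum_j\|P_j-\bar P\|^2.$$
Comparison with $P_j=\widetilde P_j$ shows that its minimizers have tight local coordinates. By (A.2) and (C3), these converge in law to $\delta^\lambda$, the unique minimizer of the limiting quadratic.

The objectives in Step 2 converge, up to terms free of $W$, to (A.1). Their maximizers are continuous in the similarities. The rows of $\Gamma$ sum to one, so (A.2) and first-order perturbation of eigenprojectors show that the local coordinates of $\widehat P^{\rm FN}$ converge in law to $\Gamma Y$.

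Truncated risks therefore converge along every convergent parameter sequence, which gives both upper bounds. For $\widehat P^\lambda$, letting $h\to\infty$ at interior points gives equality. ∎

**Proof of Proposition 3.1.** The upper bound follows from (2.3). For the lower bound, assign the nodes independently and uniformly to the $q+1$ vertices of a regular simplex with squared edge length $2sq$. Then $\mathbb ED=(m-1)sq/(q+1)$, so some $\theta\in\Theta$ has at most this slack. Insert it in (2.3) and use $a^2+(1-a)^2s\ge b$. ∎

### A.2 Proof of Theorem 3.1

Constants in this section depend only on $s_0$. They do not depend on $\eta$ until the last paragraph. Take $\eta\le1/2$, and take $m_0$ large enough, given $\eta$, that
$$m\ge5,\qquad 1/\eta\le\kappa\le m/4,\qquad t\le\eta,\qquad 1\le t^2q\le\eta^2\Lambda.\tag{A.3}$$
This is possible because $\Lambda\ge\eta^{-2}$.

By translation equivariance, we may assume that $\theta\in\Theta$ is centred. Then $\|\theta_j\|^2\le2sq$, so $\mathbb E\|X_j\|^6\le Cq^3$. Also $\mathbb E\|X\|^2\le vmq$. Write
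$$D=D(\theta),\qquad\tau=tmq,\qquad x_{jl}=\langle X_j,X_l\rangle,\qquad A_W=W-W_0,$$
$$\mathcal E_U=-\langle X,A_UX\rangle,\qquad \mathcal E_V=\langle X,A_VX\rangle.$$
Comparison with $W_0$ in (A.1) gives
$$0\le\Omega(U)\le t\mathcal E_U,\qquad0\le\Omega(V)\le t\mathcal E_V.\tag{A.4}$$

Let $\varphi(w)=w\log(1+mw)$, which is increasing and convex, and put $\Phi(W)=\sum_{j,l}\varphi(W_{jl})$. We have
$$|\Omega(W)-\Phi(W)|\le2m\qquad(W\in\mathcal W).\tag{A.5}$$
Indeed, both quantities exceed $\sum_{j\ne l}W_{jl}\log\{(m-1)W_{jl}\}$ by an amount in $[0,2m]$. For $\Phi$, use $\log u\le u-1$. For $\Omega$, use
$$\rho-u\le(1-u)\log\frac{1-u}{1-\rho}\le2\rho$$
with $u=\kappa W_{jl}$ and $\rho=\kappa/(m-1)\le1/2$.

**Lemma A.2.** *For $W\in\{U,V\}$, with $W^2$ the matrix square,*
$$\Sigma(W):=\sum_{j,l}(W^2)_{jl}|x_{jl}|\le C\big(\mathcal E_U+\mathcal E_V+\tau+\|X\|^2/\kappa\big).$$

*Proof.* The matrix $W^2$ is symmetric and doubly stochastic, with entries at most $1/\kappa$. Its diagonal therefore contributes at most $\|X\|^2/\kappa$.

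Let $M$ be any symmetric hollow matrix with $0\le M\le W^2$ entrywise. We complete it to a member of $\mathcal W$. Put $r_j=1-\sum_lM_{jl}\in[0,1]$, and define a hollow matrix $N$ by
$$N_{jl}=\frac{r_j+r_l}{m-2}-\frac{\sum_ir_i}{(m-1)(m-2)}\qquad(j\ne l).$$
Its row sums are $r_j$, and $-3/(m-1)\le N_{jl}\le2/(m-2)$. Thus $W'=(M+N+3W_0)/4$ has unit row sums and
$$0\le W'_{jl}\le(W^2)_{jl}/4+2/m\le1/\kappa.$$
Hence $W'\in\mathcal W$.

Jensen's inequality gives $\Phi(W^2)\le\Phi(W)$ and
$$\Phi(W')\le\tfrac14\Phi(W^2)+\tfrac34m^2\varphi\{8/(3m)\}.$$
By (A.4) and (A.5), $\Omega(W')\le t(\mathcal E_U+\mathcal E_V)+Cm$. Now use $W'$ as a competitor in both problems (A.1). Since $m/t\le\tau$,
$$|\langle X,A_{W'}X\rangle|\le\mathcal E_U+\mathcal E_V+\Omega(W')/t\le2(\mathcal E_U+\mathcal E_V)+C\tau.$$

We have $4A_{W'}=M+N-W_0$. The identity $\sum_{l\ne j}x_{jl}=-\|X_j\|^2$ gives $|\langle X,(N-W_0)X\rangle|\le C\|X\|^2/m$. So $|\sum M_{jl}x_{jl}|$ obeys the asserted bound. Apply this twice, taking $M$ to be $W^2$ restricted to the off-diagonal entries with $x_{jl}>0$, and then to those with $x_{jl}<0$. ∎

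**Step 1: differentiating the weights.** Fix $W\in\{U,V\}$. Let $\mathcal H$ be the space of symmetric hollow matrices, and let $\mathcal A$ be its subspace with zero row sums.

The derivative of each summand of $\Omega$ diverges at $0$ and at $1/\kappa$, so the maximizer $W$ is interior. The second derivatives are $1/\widetilde W_{jl}$, where $\widetilde W_{jl}=W_{jl}(1-\kappa W_{jl})$. Let $\mathsf J$ multiply the entries of a matrix in $\mathcal H$ by $\widetilde W_{jl}^{1/2}$. Let $Q$ be the orthogonal projector of $\mathcal H$ onto $\mathsf J^{-1}\mathcal A$. Then $\operatorname{rank}(I-Q)\le m$.

For $B\in\mathbb R^{m\times q}$, define $T_B:\mathbb R^{m\times q}\to\mathcal H$ by
$$(T_BF)_{jl}=(\widetilde W_{jl}/2)^{1/2}\big(\langle F_j,B_l\rangle+\langle F_l,B_j\rangle\big).$$
With $\omega_l=\kappa\sum_jW_{jl}^{\,2}\in[0,1]$, where the entries are squared, direct summation gives
$$\langle T_X,T_B\rangle=\sum_l(1-\omega_l)\langle X_l,B_l\rangle,\qquad\|T_B\|\le\|B\|.\tag{A.6}$$

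By the implicit function theorem, $W$ is smooth in $Y$. Its derivative $\dot W$ in the direction $F$ lies in $\mathcal A$. Differentiating the first-order condition shows that $\mathsf J^{-1}\dot W\pm\sqrt2\,tT_XF$ is orthogonal to $\mathsf J^{-1}\mathcal A$. Here and below, the upper sign refers to $U$. Therefore
$$\dot W=\mp\sqrt2\,t\,\mathsf JQT_XF,\qquad\langle F,\dot WB\rangle=\mp t\langle QT_XF,T_BF\rangle.$$

We apply Stein's (1981) identity $\mathbb E\langle Z,f(Y)\rangle=\mathbb E\operatorname{div}f(Y)$, valid for smooth $f$ with polynomially bounded first derivatives. For any fixed linear combination $B$ of $X$ and $\theta$, it gives
$$\mathbb E\langle Z,A_WB\rangle=\mp t\,\mathbb E\langle QT_X,T_B\rangle.\tag{A.7}$$
The dependence of $B$ on $Y$ contributes nothing, since $A_W\mathbf 1=0$ and $\operatorname{tr}A_W=0$.

**Step 2: bounds valid for every configuration.** The pairwise constraint enters through
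$$-\langle\theta,A_U\theta\rangle=\frac12\sum_{j\ne l}(A_U)_{jl}\|\theta_j-\theta_l\|^2\le msq-\frac m{m-1}\|\theta\|^2\le2D.\tag{A.8}$$
For $A\in\mathcal A$ we also have
$$\langle X,AX\rangle=\langle\theta,A\theta\rangle+\langle Z,A(X+\theta)\rangle.\tag{A.9}$$
Write $e_U=\mathbb E\mathcal E_U$ and $e_V=\mathbb E\mathcal E_V$. Equations (A.6)–(A.9) give
$$e_U\le2D+C\tau.\tag{A.10}$$

The error of $\delta^{1/s}$ is $Z-X/v$. Let $a_W=\mathbb E\langle Z-X/v,A_WX\rangle$. By (A.6) and (A.7),
$$a_V\le v\tau-e_V/v.\tag{A.11}$$
From now on let $B=(sX-\theta)/v$, and let $Q,T,\omega$ refer to $U$. Equations (A.6)–(A.9) give
$$a_U\le2D-t\,\mathbb E\langle QT_X,T_B\rangle\le2D+C\tau.\tag{A.12}$$

We claim that
$$a_U+\mu a_V\le3D-c(\tau+e_V).\tag{A.13}$$
By (A.11) and (A.12), the left side is at most $2D+C_1\tau-\mu e_V/v$. Put $C_2=2v(C_1+1)/\mu$. If $e_V+D>C_2\tau$, this is at most $3D-\tau-\mu e_V/(2v)$, which proves the claim in that case.

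**Step 3: the case $e_V+D\le C_2\tau$.** Now $e_U\le C\tau$ by (A.10). From (A.6) and $\omega_l^2\le\omega_l$,
$$\langle QT_X,T_B\rangle\ge\langle X,B\rangle-\Big\{\Big(\sum_l\omega_l\|X_l\|^2\Big)^{1/2}+\|(I-Q)T_X\|\Big\}\|B\|.\tag{A.14}$$
The main term satisfies
$$\mathbb E\langle X,B\rangle=\frac{s^2(m-1)q-(s-1)D}{v}\ge bs(m-1)q-D.$$

For the first error term, concavity gives $\kappa w\le\log(1+mw)/\Lambda$ on $[0,1/\kappa]$. By (A.3)–(A.5),
$$\mathbb E\sum_l\omega_l\le\frac{\mathbb E\Phi(U)}\Lambda\le\frac{te_U+2m}{\Lambda}\le C\eta^2m.$$
The Cauchy–Schwarz inequality yields $\mathbb E\sum_l\omega_l\|X_l\|^2\le C\eta\,mq$.

For the second error term, put $S_j=\sum_lU_{jl}X_lX_l^\top$. Then $\|T_XF\|^2\le2\sum_jF_j^\top S_jF_j$, so $T_X^*T_X\preceq2\bigoplus_jS_j$. Since $I-Q$ has rank at most $m$,
$$\|(I-Q)T_X\|^2\le\sqrt m\,\|T_X^*T_X\|\le2\sqrt m\Big\{\sum_{j,l}(U^2)_{jl}x_{jl}^2\Big\}^{1/2}\le2\sqrt m\,\Big\{\Sigma(U)\sum_j\|X_j\|^6\Big\}^{1/4}.$$
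The last step uses Cauchy–Schwarz and $|x_{jl}|^3\le(\|X_j\|^6+\|X_l\|^6)/2$. Lemma A.2 gives
$$\mathbb E\Sigma(U)\le C(t+1/\kappa)mq\le C\eta\,mq.$$
Hence $\mathbb E\|(I-Q)T_X\|^2\le C\eta^{1/4}mq$.

Insert these bounds and $\mathbb E\|B\|^2\le Cmq$ into (A.14) and (A.12). We obtain
$$a_U\le3D-\{bs(1-1/m)-C\eta^{1/8}\}\tau\le3D-bs\tau/2,$$
once $\eta$ is fixed small enough. Since $\mu v=bs/4$, adding $\mu$ times (A.11) proves (A.13).

**Step 4: the risk.** We have $\Gamma Y=\delta^{1/s}+\epsilon f$, where $f=(A_U+\mu A_V)X$. Note that $\|WX\|^2\le\Sigma(W)$ and $W_0X=-X/(m-1)$. Lemma A.2 and (A.10) therefore give
$$\mathbb E\|f\|^2\le C(D+\tau+e_V)/(1\wedge t\kappa).$$
Combining this with (2.3) and (A.13),
$$\mathbb E\|\Gamma Y-\theta\|^2\le mqL-D/v^2+6\epsilon D-2c\epsilon(\tau+e_V)+C\epsilon_0\epsilon(D+\tau+e_V).$$
For small $\epsilon_0$, the right side is at most $mq(L-c\epsilon t)$.

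It remains to check that $t\wedge t^2\kappa\ge c\psi$. Since $\Lambda\ge\frac12\log(1+m^2/q)$, we have $t\ge\eta\psi/\sqrt2$. If $m\ge\sqrt q$, then $t\kappa\ge e^{-1/\eta^2}$ by (A.3). If $m<\sqrt q$, then $t^2\kappa\ge e^{-1/\eta^2}m/q\ge e^{-1/\eta^2}\psi$. Lemma A.1(b) completes the proof. ∎

### A.3 Proof of Theorem 3.2

Constants in this section are absolute. Let $\theta$ be a bounded random centred matrix. Add to all its rows an independent common shift, uniform on a cube whose side tends to infinity. The mean and the centred part form independent problems, so the Bayes risk tends to
$$\mathcal B=q+\mathbb E\|\theta-\mathbb E(\theta\mid X)\|^2.$$
If $\theta\in\Theta$ almost surely, Lemma A.1(a) gives $mqR^*\ge\mathcal B$.

The next lemma uses a standard heat-flow smoothing argument; compare Bobkov, Gentil and Ledoux (2001).

**Lemma A.3.** *Let $\vartheta$ have law $N(0,sI)$ on the space of centred matrices. For any coupling of $\theta$ and $\vartheta$ with $D(\theta)\ge0$,*
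$$\mathcal B\ge mqL-\mathbb ED(\theta)-4\,\mathbb E\|\theta-\vartheta\|^2.$$

*Proof.* Work in the centred space. Let $X_{(u)}$ be $\theta$ plus an independent Brownian motion at time $u$. Let $p_u$ be its density, and let $\gamma_u$ be the $N(0,(s+u)I)$ density. Put
$$\rho_u=\nabla\log(p_u/\gamma_u),\qquad I_u=\mathbb E\|\rho_u(X_{(u)})\|^2.$$
Tweedie's formula gives $\mathbb E(\theta\mid X)-bX=\rho_1(X)$. By orthogonality and (2.3),
$$\mathcal B=mqL-\mathbb ED/v^2-I_1.$$

For $0<u<1$, the score $\nabla\log p_1(X_{(1)})$ is the conditional expectation, given $X_{(1)}$, of each of
$$\nabla\log p_u(X_{(u)})\qquad\text{and}\qquad-(X_{(1)}-X_{(u)})/(1-u).$$
Averaging these with weights $(s+u)/v$ and $(1-u)/v$ gives
$$\rho_1(X_{(1)})=\frac{s+u}{v}\,\mathbb E\{\rho_u(X_{(u)})\mid X_{(1)}\}.$$
Thus $I_1\le I_u$. De Bruijn's identity states that $\frac{d}{du}\mathrm{KL}(p_u\|\gamma_u)=-I_u/2$. Together with joint convexity of relative entropy, it yields
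$$I_1/4\le\mathrm{KL}(p_{1/2}\|\gamma_{1/2})\le\mathbb E\|\theta-\vartheta\|^2.\qquad∎$$

It remains to move Gaussian points into $\Theta$ at small cost while leaving little slack.

**Lemma A.4.** *Suppose $\psi<1$, and let $G$ be an $m\times q$ standard Gaussian matrix. There are a random matrix $G'$ and a random variable $\xi\ge0$ such that*
$$\max_{j\ne l}\Big|\frac{\|G'_j-G'_l\|^2}{2q}-1\Big|\le\xi,\qquad\mathbb E\xi^2\le C\psi^2,\qquad\mathbb E\|G'-G\|^2\le Cmq\psi.$$

*Proof.* Suppose first that $m\ge q^{2/3}$. Take $G'=G$, and let $\xi$ be the displayed maximum. Chi-squared tail bounds and a union bound give
$$\mathbb E\xi^2\le C\{\log m/q+(\log m/q)^2\}.$$
Here $m^2/q\ge\sqrt m$, so $\log m/q\le2\psi^2$, as required.

Now let $m<q^{2/3}$, and put $K=GG^\top/q$ and $r=m^2/q$. Minkowski's inequality gives $\mathbb E\|K-I\|^4\le Cr^2$. For a positive semidefinite $K'$ with unit diagonal, set
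$$G'=K'^{1/2}K^{-1/2}G.$$
Then $G'G'^\top=qK'$, so we may take $\xi=\max_{j\ne l}|K'_{jl}|$. Moreover,
$$\|G'-G\|^2=q\|K'^{1/2}-K^{1/2}\|^2\le\frac{q\|K'-K\|^2}{\lambda_{\min}(K)\vee\lambda_{\min}(K')}.\tag{A.15}$$
The inequality follows by expressing both differences in the two eigenbases.

If $m\le\sqrt q$, choose $K'=I$. Then $\xi=0$, and the expected cost is at most $Cm^2\le Cmq\psi$.

If $\sqrt q<m<q^{2/3}$, form $K^\circ$ from $K$ by setting the diagonal to one and setting to zero the off-diagonal entries larger than $C_0\psi$ in absolute value. For a large absolute $C_0$, Bernstein's inequality gives
$$\Pr(|K_{12}|>C_0\psi)\le2(1+r)^{-4}.$$
Since $\mathbb EK_{12}^4\le C/q^2$ and $m^3\le q^2$,
$$\mathbb E\|K^\circ-K\|^2\le2m/q+Cr(1+r)^{-2}\le C/r.$$

We also use the bound $\Pr\{\sigma_{\min}(G)\le\sqrt q-\sqrt m-u\}\le e^{-u^2/2}$ for $u\ge0$ (Davidson and Szarek, 2001). It gives $\Pr\{\lambda_{\min}(K)<1/4\}\le Ce^{-cq}\le C/r$. Hence the event
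$$\mathcal G=\{\lambda_{\min}(K)\ge1/4,\ \|K^\circ-K\|\le1/4\}$$
fails with probability at most $C/r$.

On $\mathcal G$, the matrix $K^\circ$ is positive semidefinite, and we take $K'=K^\circ$. Elsewhere we take $K'=I$. Then $\xi\le C_0\psi$. By (A.15) and Cauchy–Schwarz,
$$\mathbb E\|G'-G\|^2\le Cq/r+Cq\,r\cdot r^{-1/2}\le Cm\sqrt q\le Cmq\psi.\qquad∎$$

To prove the theorem, first suppose $\psi=1$. The choice $\theta=0$ gives $R^*\ge1/m\ge L-s$.

Otherwise, let $\theta$ and $\vartheta$ be the centred versions of $\sqrt{s/(1+\xi)}\,G'$ and $\sqrt s\,G$. Every squared pairwise distance of $\theta$ lies in $[2sq(1-2\xi),2sq]$. Thus $\theta\in\Theta$ and $D(\theta)\le2smq\xi$. Also,
$$\mathbb E\|\theta-\vartheta\|^2\le2s\,\mathbb E\|G'-G\|^2+2s\,\mathbb E(\xi\|G\|^2)\le Csmq\psi.$$
Lemma A.3 gives $R^*\ge L-Cs\psi$. ∎

### A.4 Proof of Corollary 3.1

(i) Proposition 3.1 and the two theorems give
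$$c\psi-1/q\le R^{\rm tr}-R^*\le C\psi.$$
Since $q\psi\ge\sqrt{\log2}\,(m\wedge\sqrt q)$, the term $1/q$ is absorbed when $m\wedge q$ is large.

(ii) If the minimum does not tend to zero, then along a subsequence $s$ stays in a compact subset of $(0,\infty)$ and $\log m\ge cq$. Part (i) keeps the ratio away from one there.

For the converse, we pass to subsequences. If $s$ stays in such a compact set and $\log m=o(q)$, then $\psi\to0$ and Theorem 3.2 applies. It remains to treat $s\to\infty$ and $s\to0$.

Let $\nu$ be a law on $\mathbb R^q$ whose support has squared diameter at most $2sq$. Write $\operatorname{mmse}(\nu)$ for its Bayes risk under standard Gaussian noise. Draw $\zeta_1,\dots,\zeta_m$ independently from $\nu$, and let $\theta_j=\zeta_j-\bar\zeta$. Revealing every $\zeta_j+Z_j$ can only reduce the Bayes risk, and it leaves the $\zeta_j$ conditionally independent. Therefore
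$$R^*\ge\frac1m+\Big(1-\frac1m\Big)\frac{\operatorname{mmse}(\nu)}q.$$

If $s\to\infty$, take $\nu$ uniform on $[0,\sqrt{2s}]^q$. Then $\operatorname{mmse}(\nu)/q\to1$.

If $s\to0$, fix $k\ge2$ and use $\lfloor q/k\rfloor$ independent blocks of $k$ coordinates, setting any remaining coordinates to zero. Each block is $\sqrt{sk}$ times a uniformly chosen standard basis vector. Its total variance is $s(k-1)$, and its Bayes risk is asymptotic to this variance as $s\to0$. Hence $\liminf\operatorname{mmse}(\nu)/(sq)\ge1-1/k$. Now let $k\to\infty$.

In both cases $R^*/L\to1$. Since $R^*\le R^{\rm tr}\le L$, the claim follows. ∎

### A.5 Proof of Proposition 3.2

We have $D\ge0$ on $\Theta^\circ$, so (2.3) gives the upper bound.

For the lower bound, take $\vartheta$ as in Lemma A.3. Rescale each row to squared length $sq(1-1/m)$, and call the result $\zeta$. Since $\mathbb E(\sqrt q-\chi_q)^2\le2$, we have $\mathbb E\|\zeta-\vartheta\|^2\le2sm$. The centred version $\theta$ of $\zeta$ lies in $\Theta^\circ$ and satisfies
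$$\|\theta-\vartheta\|\le\|\zeta-\vartheta\|,\qquad D(\theta)=m\|\bar\zeta\|^2\le\|\zeta-\vartheta\|^2.$$
Lemma A.3 gives $\mathcal B\ge mqL-10sm$. ∎
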